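\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\Ccr}{C_{\mathrm{cr}}}
\newcommand{\Cloc}{C_{\mathrm{loc}}}

\begin{document}
\title{On SPIR Over Gaussian MAC\\ With a Dishonest User}
\author{Claude}
\date{Autonomous unpublished manuscript}
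\maketitle

\begin{abstract}
In Symmetric Private Information Retrieval (SPIR), a user retrieves one of $M$ messages from $N$ replicated databases. No database may learn which message was requested, and the user may learn nothing about the others. Over a Gaussian Multiple Access Channel (MAC) with power $P$, known schemes transmit coherently and reach the rate $\frac12\log(N^2P)-O(1)$ for fixed $M$. They protect the databases only if the user sends the prescribed queries.

We ask how much of this rate survives when the user may send arbitrary queries. We consider one-round schemes with perfect privacy, publicly known gains and fixed $M$. For unit gains and for typical Gaussian fading, we determine the leading term of the capacity as $N\to\infty$, uniformly in $P\ge1$. With common randomness among the databases, the capacity is $\frac12\log(N^{4/3}P)$ up to $O(\log\log NP)$ bits. With independent local randomness only and $M\ge3$, it is $(\frac14+o(1))\log(NP)$. With no randomness and $M\ge3$, it is zero.

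Finally, for two databases with common randomness, nonzero gains and $M\ge3$, the capacity is $\frac13\log P+O(1)$ as $P\to\infty$.
\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR) allows a user to download a message from replicated, non-communicating databases without disclosing its index \cite{chor}. Symmetric PIR (SPIR) also hides the remaining messages from the user \cite{gikm}. Over noiseless orthogonal links, and for a user who follows the protocol, both capacities were found by Sun and Jafar \cite{sjpir,sjspir}.

When the answers share a MAC, the channel can combine them on the user's behalf \cite{banawan}. Shmuel and Cohen exploited this over the Gaussian MAC \cite{shmuel}. Elimelech and Cohen \cite{ec} split the databases into two coherent groups and came within about one bit of the capacity without privacy, for large $N$ under Gaussian fading. They later showed that one bit is the exact loss for two databases with unit gains, as the power and the number of messages grow \cite{price}.

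Two SPIR schemes appear in \cite{ec}. The first uses common randomness and keeps the PIR rate. The second uses no randomness at the databases, which is impossible over orthogonal links \cite{gikm}, and achieves $\frac12\log(N^2P/M)$ with unit gains. A malicious user is mentioned in \cite{ec} as a motivation, but the privacy constraint there concerns the prescribed queries only, and both schemes leak under other queries. In the first, the queries $\mathbf e_1+\mathbf e_2$ and $\mathbf 0$ each look legitimate, the common mask cancels, and the user decodes $W_1+W_2$. In the second, two equal queries deliver a signed sum of all $M$ codewords.

The original formulation of SPIR \cite{gikm} covers such a \emph{dishonest} user. Over a Gaussian MAC, this user also has an attack that is specific to the channel. Coherent transmission needs many databases to send similar signals, and a database cannot tell what the others were asked. The user can therefore address one request to some databases and a second request to the rest, with any proportion between the two. This raises the question of whether any coherent gain is compatible with database privacy.

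We answer it for one-round schemes with perfect privacy, known gains and fixed $M$. In the first two items below, $P\ge1$ and the gains are unit gains or typical Gaussian fading gains.
\begin{itemize}
\item With common randomness and $N\ge3$, the capacity is $\frac12\log(N^{4/3}P)$ up to $O(\log\log NP)$ bits. The effective power gain lies strictly between the non-coherent $N$ and the coherent $N^2$.
\item With local randomness only and $M\ge3$, the capacity is $(\frac14+o(1))\log(NP)$ as $N\to\infty$. Thus SPIR without common randomness remains possible, but the coherent gain and half of the pre-log are lost.
\item For $M\ge3$, no scheme with deterministic answers has a positive rate. Hence the second scheme of \cite{ec} cannot be repaired without adding randomness.
\item For $N=2$, $M\ge3$ and nonzero gains, the capacity with common randomness is $\frac13\log P+O(1)$.
\end{itemize}

To our knowledge, no earlier work gives rate bounds for a dishonest user in this model. Related work on the MAC treats transmitters that hold different messages: see \cite{chou} for SPIR over a noiseless MAC, and \cite{aghaee} for interactive oblivious transfer, including a malicious receiver.

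Our constructions use several known tools. Band-limited lattice distributions are due to Vatedka, Kashyap and Thangaraj \cite{vkt}. Masks that cancel only for matching queries come from conditional disclosure of secrets \cite{gikm}. Certifying a request through local checks and pairwise consistency follows \cite{ikos}, and a third server acts as an auditor in \cite{riposte}. We also use wiretap coset codes \cite{ow}, cooperative jamming \cite{tekin}, replicated secret sharing \cite{isn} and expander codes \cite{ss}.

\section{System Model and Problem Statement}
\subsection{Notational Conventions}
Vectors are in boldface, $\mathbf e_i$ is a unit vector, and $\oplus$ is addition modulo $2$. Logarithms are to base $2$, and $\hd(\cdot)$ is differential entropy. Message indices are identified with $\Z_M$. We write $W$ for the list of all messages and $W_{\bar i}$ for all except $W_i$. Characteristic functions are normalized as $\E e^{2\pi\mathrm i\langle\omega,X\rangle}$.

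\subsection{System Model}
Each of $N\ge2$ databases stores the same $M\ge2$ independent messages, each uniform on a set of size at least $2^{nR}$. Database $k$ has a finite set $\mathcal Q_k$ of admissible queries, and treats any other query as a fixed element of $\mathcal Q_k$. Its answer $\bx_k\in\mathbb R^n$ is a function of its query $q_k$, of $W$, and of randomness that is independent of $W$ and unknown to the user. This randomness is either \emph{common} to all databases, or \emph{local}, meaning independent across databases. We require $\E\|\bx_k\|^2\le nP$ for every admissible query.

For a tuple $q=(q_1,\dots,q_N)$, the user receives
\begin{equation}
\by(q)=\bs(q)+\bz,\qquad \bs(q)=\sum_{k=1}^N h_k\bx_k,
\end{equation}
where $\bz\sim\mathcal N(0,\mathbf I)$. The gains $\bh$ are fixed during the transmission and known to all parties. In particular, the user cannot misreport them.

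\begin{definition}
The vector $\bh$ is \emph{regular} if $\|\bh\|^2\le2N$ and at least $\max\{3,N/2\}$ entries satisfy $|h_k|\ge\frac12$.
\end{definition}
Unit gains are regular for $N\ge3$. The i.i.d.\ $\mathcal N(0,1)$ gains of \cite{ec} are regular with probability tending to one as $N\to\infty$, since $\Pr(|h_k|\ge\frac12)>0.6$.

An honest user who wants $W_\theta$ draws $q$ at random, independently of the messages and of the databases' randomness. A tuple is \emph{honest for $i$} if it has positive probability when $\theta=i$. We impose two constraints.

\emph{User-privacy:} For each $k$, the law of $q_k$ does not depend on $\theta$.

\emph{DB-privacy against a dishonest user} \cite{gikm}\emph{:} For \emph{every} $q\in\mathcal Q_1\times\dots\times\mathcal Q_N$, there is an index $\iota(q)$ such that the law of $\by(q)$ given $W=w$ depends only on $w_{\iota(q)}$.

We say that a random vector \emph{hides} $W_j$ if its law given $W=w$ does not depend on $w_j$. The characteristic function of $\bz$ has no zeros, so $\by(q)$ hides $W_j$ exactly when $\bs(q)$ does.

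\subsection{Performance Metric}
A rate $R$ is achievable if there are schemes satisfying these constraints whose error probability tends to zero as $n\to\infty$, uniformly over $i$ and over the tuples that are honest for $i$. The supremum of such rates is $\Ccr$ with common randomness and $\Cloc$ with local randomness.

In the converse proofs, $R>0$ and $n$ is large. If $q$ is honest for $i$, Fano's inequality gives
\begin{equation}\label{eq:fano}
I(W_i;\by(q))\ge nR-o(n),
\end{equation}
so $\iota(q)=i$. By user-privacy, each entry of an honest tuple can be completed to an honest tuple for any other index.

\subsection{Band-Limited Lattice Distributions}\label{sec:band}
We recall the construction of \cite{vkt}. Let $f$ be the probability density proportional to $(\sin(\pi x/4)/x)^4$. It has mean zero and variance $12/\pi^2<2$, and its characteristic function $\hat f$ vanishes for $|\omega|\ge\frac12$.

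For $K\ge1$ and real $a$, let $D(K,a)$ put mass $f(x)/K$ at each $x\in(a+\Z)/K$. By Poisson summation, this is a probability distribution with characteristic function
\begin{equation}\label{eq:psi}
\sum_{l\in\Z}\hat f(\omega-lK)\,e^{2\pi\mathrm i la}.
\end{equation}
The terms have disjoint supports. Near zero only the term $l=0$ is present, so $D(K,a)$ has the mean and variance of $f$.

We use the following \emph{decoding rule}. Let $p$ be prime. Suppose the user sees an integer congruent to $a\in\F_p$, plus Gaussian noise of variance at most one. It raises the variance to one, rounds, and reduces modulo $p$. The result is an additive-noise channel over $\F_p$ with noise entropy below $3$ bits. On this channel, a uniformly random linear code of rate at most $\log p-3$ has vanishing error probability.

The next lemma, essentially from \cite{vkt}, is proved in Appendix~\ref{app:adder}.

\begin{lemma}\label{lem:adder}
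Consider a zero-error scheme for the noiseless channel that adds its inputs in $\F_p$. Suppose it satisfies both privacy constraints and delivers $\eta$ symbols per channel use. Suppose each participating database has $|h_k|\ge h_0$ and is silent outside a fixed set containing at most a fraction $\beta$ of the positions. If $p\le h_0\sqrt{P/(2\beta)}$, then the rate $\eta(\log p-3)$ is achievable over the Gaussian MAC, with the same kind of randomness.
\end{lemma}

\section{Main Results}
Our first result gives the capacity with common randomness.

\begin{theorem}\label{th:cr}
There is an absolute constant $c_0$ such that, for $M\ge2$, $P\ge1$ and regular $\bh$,
\begin{align}
\Ccr&\ge\frac12\log\frac{N^{4/3}P}{M}-c_0\log\log(16NP),\label{eq:crlow}\\
\Ccr&\le\frac12\log\big(N^{4/3}P\big)+4.\label{eq:crup}
\end{align}
\end{theorem}

The exponent has the following informal explanation. Take $P=1$, and let the user send a second request to a random fraction $t$ of the databases. The second signal arrives with amplitude $tN$, and the random choice adds an error of order $\sqrt{tN}$. Relative to its full amplitude $N$, the second signal is thus observed to precision $\sqrt{N/t}$. Only the part of the first signal below amplitude $tN$ can mask it. The two scales meet at $t=N^{-1/3}$, where both equal $N^{2/3}$.

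\subsection{SPIR Without Common Randomness}
\begin{theorem}\label{th:loc}
Let $M\ge3$.
\begin{enumerate}
\item[(a)] For all $N$, $P$ and $\bh$,
\[
\Cloc\le\tfrac14\log\big(1+\|\bh\|^2P\big).
\]
\item[(b)] For every $\delta>0$ there is $N_0(\delta,M)$ such that, for $N\ge N_0$, $P\ge1$ and regular $\bh$,
\[
\Cloc\ge\big(\tfrac14-\delta\big)\log(NP).
\]
\item[(c)] If the answers are deterministic functions of the queries and the messages, no positive rate is achievable.
\end{enumerate}
\end{theorem}

The bound in (a) is half the sum capacity of a MAC whose transmitters send independent messages. For regular gains, (a) and (b) give $\Cloc=(\frac14+o(1))\log(NP)$ as $N\to\infty$.

\subsection{Two Databases}
By Theorem~\ref{th:cr}, three databases with unit gains and common randomness attain the full pre-log $\frac12$. Two do not.

\begin{theorem}\label{th:two}
Fix $N=2$, $M\ge3$ and $h_1h_2\ne0$. As $P\to\infty$,
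\[
\Ccr=\tfrac13\log P+O(1).
\]
\end{theorem}

\section{SPIR With Common Randomness}
\subsection{Coding Scheme}
The scheme adds masks that cancel for an honest user. They leave more noise as more databases are given conflicting queries. Each message is sent on its own randomly scaled lattice, so that the remaining noise and the strongest message together hide all the others.

\begin{IEEEproof}[Proof of \eqref{eq:crlow}]
Choose $J\ge N/12$ disjoint triples of databases with $|h_k|\ge\frac12$, and keep the others silent. Each triple has one database of each of the types $\tA$, $\tB$ and $\tC$. Set
\begin{gather*}
\epsilon=\frac1{\log(16NP)},\quad K=\Big(\frac{12J}{\epsilon^2}\Big)^{1/3},\quad L=\lceil J/\epsilon\rceil,\\
\gamma^2=\frac{P}{16M+288(1+\ln L)}.
\end{gather*}
Note that $K>2$. If $\gamma J/(2K)<2$, then \eqref{eq:crlow} is trivial for a large enough $c_0$. Otherwise, choose a prime $p\in[\gamma J/(4K),\gamma J/(2K)]$.

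\emph{Query:} The user draws $\br\in\{0,1\}^M$ and $u\in\Z_M$ uniformly and independently. It sets $\bv=\br\oplus\mathbf e_u$ and $\tau=\theta-u$, and sends
\begin{equation}\label{eq:query}
\tA:(\br,\bv),\qquad \tB:(\br,\tau),\qquad \tC:(\bv,\tau).
\end{equation}
The law of each pair does not depend on $\theta$, so user-privacy holds. Type $\tA$ admits only pairs at Hamming distance one. The other types admit all pairs. For any symbols $T_m$,
\begin{equation}\label{eq:shift}
-\sum_m r_mT_{m+\tau}+\sum_m v_mT_{m+\tau}=\pm T_\theta,
\end{equation}
with a sign known to the user.

\emph{Answers:} Message $m$, viewed as a vector over $\F_p$, is encoded as
\[
\mathbf a_m=\mathbf G_1W_m+\mathbf G_2S_m\in\F_p^n.
\]
Here the $S_m\in\F_p^{\lceil4\epsilon n\rceil}$ are independent, uniform and common to the databases. The matrices are chosen below.

We describe one channel use, in which $a_m$ is the current entry of $\mathbf a_m$. It has public parameters: numbers $K_m$ uniform on $[K,2K]$, and $L$ \emph{tests}, each a uniformly random ordered pair of triples, possibly equal. All parameters are independent, also across channel uses.

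Using fresh common randomness, the databases draw independent $T_m\sim D(K_m,a_m/p)$. Types $\tB$ and $\tC$ form the first and the second term of \eqref{eq:shift}, each from its own query. Type $\tA$ starts from zero.

Each test then adds masks. Each of $\br,\bv,\tau$ has four holders in the two tested triples, counted with repetition. We compare the first holder with the other three, which gives nine comparisons. For each comparison, the common randomness contains independent variables $Z(b)\sim f$, one for each possible value $b$ of the variable. In test number $i$, the first holder adds $\sigma_iZ(b)$ and the other subtracts $\sigma_iZ(b')$. Here $b,b'$ are the values they received, and
\[
\sigma_i^2=J/i .
\]
Finally, database $k$ multiplies its total by $\gamma/h_k$.

A test \emph{passes} if all its comparisons have $b=b'$, and its masks then cancel. For any admissible $q$, the noiseless output is
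\begin{equation}\label{eq:out}
\gamma\Big(\sum_m c_mT_m+Z_{\rm tot}\Big).
\end{equation}
The integers $c_m$ depend only on $q$, and each triple contributes $0$ or $\pm1$ to each of them. If test $i$ fails, the characteristic function $\chi$ of $Z_{\rm tot}$ vanishes for $|\omega|\ge1/(2\sigma_i)$.

Let $\iota=\iota(q)$ maximize $|c_m|$. For $m\ne\iota$, call the channel use \emph{$(q,m)$-exposed} if there are $\omega\in\mathbb R$ and integers $l\ne0$ and $l'$ with
\begin{equation}\label{eq:exposed}
\chi(\omega)\ne0,\quad |c_m\omega-lK_m|<\tfrac12,\quad |c_\iota\omega-l'K_\iota|<\tfrac12 .
\end{equation}
If it is not exposed, then by \eqref{eq:psi} the law of \eqref{eq:out} does not depend on $a_m$, whatever the other symbols are. The key estimate is proved in Appendix~\ref{app:exposed}.

\begin{lemma}\label{lem:exposed}
For every admissible $q$ and every $m\ne\iota(q)$, a channel use is $(q,m)$-exposed with probability at most $2\epsilon$.
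\end{lemma}

\emph{Power:} Before scaling, and for any query, the power of a database in one channel use is at most $2M+18\sum_i\sigma_i^2$. The sum is over the tests that involve its triple. The expectation of this bound is at most $2M+36(1+\ln L)$.

The number of pairs $(q,m)$ does not depend on $n$. By the law of large numbers, for large $n$ we can fix the public parameters with two properties. Each $(q,m)$ has at most $3\epsilon n$ exposed channel uses, and for each database the time average of the power bound is at most $4M+72(1+\ln L)$. Since $h_k^{-2}\le4$, the choice of $\gamma$ meets the power constraint.

\emph{Decoding:} For an honest tuple, every test passes and $y=\pm\gamma JT_\theta+z$. Multiplying by $\pm pK_\theta/(\gamma J)$ gives an integer congruent to $a_\theta$, plus noise of variance at most one. Draw $[\mathbf G_1\ \mathbf G_2]$ uniformly at random. By the decoding rule, the message rate
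\[
R=(1-4\epsilon)\log p-3-o(1)
\]
is decoded reliably. Since $\epsilon\log p\le1$ and $p\ge\gamma J/(4K)$, this is at least the right side of \eqref{eq:crlow}.

\emph{DB-privacy:} With probability tending to one, the rows of $\mathbf G_2$ in each exposed set are linearly independent. Fix matrices that have this property and vanishing error probability. For $m\ne\iota(q)$, the law of $\by(q)$ depends on $\mathbf a_m$ only through its $(q,m)$-exposed entries. These entries are uniform for every value of $W$, and independent of the other codewords. Hence $\by(q)$ hides $W_m$.
\end{IEEEproof}

\subsection{Upper Bound on the Capacity}
The proof chooses the split of the databases by Maurey's sampling argument \cite{pisier}. It then uses noisy copies of the signals, a device also used in \cite{price}.

\begin{IEEEproof}[Proof of \eqref{eq:crup}]
Let $q$ and $q'$ be honest for $1$ and $2$. Denote their answers and noiseless outputs by $\bx_k,\bs$ and $\bx_k',\bs'$, all computed from the same messages and randomness. Set
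\[
t=N^{-1/3},\qquad V=\|\bh\|^2P/t,\qquad \sigma^2=V+t^{-2}.
\]
Sending $q'_k$ to the databases in a set $\cS$, and $q_k$ to the rest, produces
\begin{align*}
\bs_\cS&=(1-t)\bs+t\bs'+\mathbf d,\\
\mathbf d&=\sum_k(\mathbf 1_{k\in\cS}-t)h_k(\bx_k'-\bx_k).
\end{align*}
If each $k$ joins $\cS$ independently with probability $t$, the cross terms in $\E\|\mathbf d\|^2$ average to zero. Thus some fixed $\cS$ satisfies
\begin{equation}\label{eq:d}
\E\|\mathbf d\|^2\le4tn\|\bh\|^2P=4t^2nV .
\end{equation}
Also $\E\|t(\bs'-\bs)\|^2\le4t^2nN\|\bh\|^2P=4nV$, so
\begin{equation}\label{eq:close}
\E\|\bs_\cS-\bs\|^2\le16nV .
\end{equation}
By DB-privacy, $\bs_\cS$ hides $W_1$ or $W_2$.

Let $\by=\bs+\bz$, $\by'=\bs'+\bz'$, $\bu=\by+\bxi$ and $\bu'=\by'+\bxi'$. The four noises are independent, and $\bxi,\bxi'\sim\mathcal N(0,\sigma^2\mathbf I)$.

If $\bs_\cS$ hides $W_1$, then by \eqref{eq:close},
\begin{equation}\label{eq:case1}
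I(W_1;\by)\le\hd(\by-\bs_\cS)-\hd(\bz)\le\tfrac n2\log(1+16V).
\end{equation}

Suppose instead that it hides $W_2$. Then
\begin{equation}\label{eq:chain}
\begin{split}
I(W_2;\bu')\le{}& I(W_2;\by|\bs_\cS,W_{\bar2})\\
&+I(W_2;\bu'|\by,\bs_\cS,W_{\bar2}).
\end{split}
\end{equation}
The first term is at most $\hd(\by|\bs_\cS,W_1)-\hd(\bz)$, and
\begin{align*}
\hd(\by|\bs_\cS,W_1)&\le\hd(\by|\bu,W_1)+I(\by;\bu|\bs_\cS,W_1)\\
&\le\hd(\by|\bu,W_1)+\hd(\bu-\bs_\cS)-\hd(\bxi)\\
&\le\hd(\by|\bu,W_1)+\tfrac n2\log17,
\end{align*}
by \eqref{eq:close} and $\sigma^2\ge V+1$. For the second term, note that
\[
\bu'-\frac{\bs_\cS-(1-t)\by}{t}=\bxi'+\bz'+\frac{1-t}{t}\bz-\frac{\mathbf d}{t}.
\]
By \eqref{eq:d}, this vector has power at most $\sigma^2+t^{-2}+4V\le5\sigma^2$. The second term of \eqref{eq:chain} is at most its entropy minus $\hd(\bxi')$, hence at most $\frac n2\log5$.

Moreover, $I(W_1;\by|\bu)\le\hd(\bxi)-\hd(\by|\bu,W_1)$. When this is added to \eqref{eq:chain}, the unknown entropy cancels:
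\begin{equation}\label{eq:case2}
I(W_2;\bu')+I(W_1;\by|\bu)\le\tfrac n2\log(85\sigma^2).
\end{equation}

Now repeat the argument with $q$ and $q'$ exchanged. Either \eqref{eq:case1} holds for one of the two messages, or \eqref{eq:case2} holds in both directions. In the latter case, we add the two inequalities and use $I(W_1;\by)=I(W_1;\bu)+I(W_1;\by|\bu)$, and likewise for $W_2$. This gives
\[
I(W_1;\by)+I(W_2;\by')\le n\log(85\sigma^2).
\]
In both cases \eqref{eq:fano} yields $R\le\frac12\log(85\sigma^2)$. For regular $\bh$ and $P\ge1$ we have $\sigma^2\le3N^{4/3}P$, which proves \eqref{eq:crup}.
\end{IEEEproof}

\section{SPIR With Local Randomness}
\subsection{Upper Bound on the Capacity}
Let $m_q(w)$ and $\Phi_q(\omega|w)$ be the mean and the characteristic function of $\bs(q)$ given $W=w$. Both depend on $w$ only through $w_{\iota(q)}$. The answers are independent given $W$. Hence $m_q$ is a sum, and $\Phi_q$ a product, of terms that each involve a single query. Call $q$ \emph{biased} if $m_q$ is not constant.

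Given $q$ and $q'$, let $q[k]$ be $q$ with its $k$th entry replaced by $q'_k$. Then
\begin{equation}\label{eq:hyb}
\sum_km_{q[k]}=(N-1)m_q+m_{q'},\quad \prod_k\Phi_{q[k]}=\Phi_q^{N-1}\Phi_{q'}.
\end{equation}
If $q''_k=q'_k$, then exchanging the $k$th entries of $q$ and $q''$ gives $q[k]$ and another admissible tuple $\tilde q$. They satisfy
\begin{equation}\label{eq:swap}
m_q+m_{q''}=m_{q[k]}+m_{\tilde q},\qquad \Phi_q\Phi_{q''}=\Phi_{q[k]}\Phi_{\tilde q}.
\end{equation}

\begin{lemma}\label{lem:bias}
If $M\ge3$, at most one index has a biased honest tuple.
\end{lemma}
\begin{IEEEproof}
Suppose $q$ and $q'$ are biased and honest for $i\ne j$. By \eqref{eq:hyb}, some $m_{q[k]}$ depends on $w_j$, and therefore on no other message. Choose $q''$ honest for a third index $l$, with $q''_k=q'_k$. Then $m_{\tilde q}=m_q+m_{q''}-m_{q[k]}$ depends on both $w_i$ and $w_j$. This contradicts DB-privacy.
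\end{IEEEproof}

\begin{lemma}\label{lem:mask}
Let $q$ and $q'$ be honest for $i\ne j$, with $q$ unbiased. If $\Phi_q\Phi_{q'}$ does not depend on $w_j$, then $R\le\frac14\log(1+\|\bh\|^2P)+o(1)$.
\end{lemma}
\begin{IEEEproof}
Take copies $\bs,\bs'$ of $\bs(q),\bs(q')$ that are independent given $W$. Then $(W_i,\bs)$ is independent of $(W_j,\bs')$, and $\bs+\bs'$ hides $W_j$. Write $\mathsf H(\mathbf a|U)=\hd(\mathbf a+\bz|U)-\hd(\bz)$. We have
\begin{align*}
\mathsf H(\bs')&=\mathsf H(\bs+\bs'|\bs,W_i)\le\mathsf H(\bs+\bs'|W_i)\\
&=\mathsf H(\bs+\bs'|W_i,W_j)\le\mathsf H(\bs|W_i)+\mathsf H(\bs'|W_j).
\end{align*}
The last step is the usual inequality for independent sums \cite{madiman}. It follows from the chain rule for $I(\bs,\bs';\bs+\bs'+\bz|W_i,W_j)$ and data processing. Rearranging,
\[
I(W_i;\bs+\bz)+I(W_j;\bs'+\bz)\le\mathsf H(\bs).
\]
Since $q$ is unbiased and the answers are independent given $W$, we have $\E\|\bs-\E\bs\|^2\le n\|\bh\|^2P$. Hence $\mathsf H(\bs)\le\frac n2\log(1+\|\bh\|^2P)$, and \eqref{eq:fano} completes the proof.
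\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:loc}(a) and (c)]
With deterministic answers, $\bs(q)=m_q(W)$. Every honest tuple is then biased, contrary to Lemma~\ref{lem:bias}. This proves (c).

For (a), Lemma~\ref{lem:bias} gives two indices $i,l$ whose honest tuples are all unbiased. Let $j$ be a third index, and let $q,q'$ be honest for $i,j$.

Suppose no $\Phi_{q[k]}$ depends on $w_j$. If $w$ and $\bar w$ differ only in message $j$, then \eqref{eq:hyb} gives
\[
\Phi_q(\omega|w)^{N-1}\big(\Phi_{q'}(\omega|w)-\Phi_{q'}(\omega|\bar w)\big)=0
\]
for all $\omega$. The same equation then holds with exponent $1$ in place of $N-1$. Thus $\Phi_q\Phi_{q'}$ does not depend on $w_j$, and Lemma~\ref{lem:mask} applies.

Otherwise, some $\Phi_{q[k]}$ depends only on $w_j$. Choose $q''$ honest for $l$ with $q''_k=q_k'$. In \eqref{eq:swap}, $\Phi_{\tilde q}$ depends on at most one message. So $\Phi_q\Phi_{q''}$ does not depend on $w_l$, or does not depend on $w_i$. Both $q$ and $q''$ are unbiased, so Lemma~\ref{lem:mask} applies in one of the two orders.
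\end{IEEEproof}

\subsection{Coding Scheme}
We build a scheme over $\F_p$ and apply Lemma~\ref{lem:adder}. Time is divided into slots, each served by a committee of bounded size. Every database is silent most of the time, which yields the power gain $N$. Within a slot, local noise occupies about half of the dimensions and erases the contribution of inconsistent queries. An expander prevents the user from learning about different messages in different slots.

We need two facts. First, let $\Delta\ge4$ be even. For all large $G$, there is a simple $\Delta$-regular graph on $G$ vertices whose nontrivial eigenvalues are at most $\lambda=3\sqrt\Delta$ in absolute value \cite{friedman}. Second, in such a graph, the number $e(\cS,\cT)$ of adjacent pairs in $\cS\times\cT$ obeys the mixing lemma \cite{hlw}:
\begin{equation}\label{eq:mix}
\Big|e(\cS,\cT)-\frac{\Delta}{G}|\cS||\cT|\Big|\le\lambda\sqrt{|\cS||\cT|}.
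\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:loc}(b)]
Fix an integer $d\ge1$ and a large even $\Delta$. Put $\rho=\lceil2\lambda\rceil$ and $G=\lfloor N/(12d)\rfloor$, and take a graph as above. Assign to each vertex its own \emph{cell} of $6d$ databases with $|h_k|\ge\frac12$, containing $2d$ of each type $\tA,\tB,\tC$.

Each edge is a \emph{slot} of $2d+1$ channel uses. Its \emph{committee} consists of the cells of all vertices adjacent to either endpoint, which include the endpoints themselves. A committee has between $12d$ and $12d\Delta$ members. Each database serves in at most $\Delta^2$ of the $G\Delta/2$ slots, so we may take $\beta=2\Delta/G$.

\emph{Query:} The user draws $(\br,\bv,\tau)$ once, as in \eqref{eq:query}. Independently in each slot, it draws one share $b_i$ for each member $i$. The shares are uniform subject to three conditions:
\begin{itemize}
\item the shares of type $\tA$ lie in $\Z_M$ and sum to $\tau$;
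\item the shares of type $\tB$ lie in $\{0,1\}^M$ and XOR to $\bv$;
\item the shares of type $\tC$ lie in $\{0,1\}^M$ and XOR to $\br$.
\end{itemize}
Member $j$ receives all shares except $b_j$. It can therefore compute its pair in \eqref{eq:query}, while the shares it sees of its own type are uniform and independent of that pair. User-privacy follows.

A query is admissible if it yields the same pair in all of the database's slots. For type $\tA$, that pair must also be at Hamming distance one.

\emph{Answers:} Fix a slot $e$. Give its members distinct points $\alpha_j\in\F_p$, and put $\mathbf g_j=(1,\alpha_j,\dots,\alpha_j^{d-1})$. Message $m$ supplies a block $X_{m,e}\in\F_p^d$, specified below.

Designate $d$ members of type $\tB$. The Vandermonde system
\[
\sum_{j\ \rm designated}a_j\mathbf g_j=-\sum_mr_mX_{m+\tau,e}
\]
has a unique solution. Each designated member solves it with its own pair, and keeps its own $a_j$. Likewise, $d$ members of type $\tC$ solve for the right side $\sum_mv_mX_{m+\tau,e}$. All other members set $a_j=0$.

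Fix public constants $\zeta_{i,b}\in\F_p$, one for each member $i$ and each possible value $b$ of its share. If $b_i^{(j)}$ is the copy of share $i$ received by member $j$, define
\begin{equation}\label{eq:tag}
\ell_j=\sum_{i\ne j}\zeta_{i,b_i^{(j)}}(\alpha_j-\alpha_i).
\end{equation}
Member $j$ draws a uniform local $\xi_j\in\F_p$ and sends
\begin{equation}\label{eq:send}
\big(\xi_j(\mathbf g_j,\alpha_j^d),\ (a_j-\ell_j\xi_j)\mathbf g_j\big)\in\F_p^{d+1}\times\F_p^d .
\end{equation}

In addition, one database in each cell $c$ draws $d$ independent uniform words of a $[\Delta,\rho]$ Reed--Solomon code, indexed by the edges at $c$. In each of those slots, it adds the $d$ corresponding symbols to the last $d$ coordinates. We call this the \emph{outer noise}.

\emph{Decoding:} Identify a linear functional on a slot with a pair of polynomials $(\mu,\nu)$, where $\deg\mu\le d$ and $\deg\nu<d$. Apart from the outer noise, its value on the sum of \eqref{eq:send} is
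\[
\sum_j\xi_j\big(\mu(\alpha_j)-\ell_j\nu(\alpha_j)\big)+\sum_ja_j\nu(\alpha_j).
\]
Call it \emph{clean} if $\mu(\alpha_j)=\ell_j\nu(\alpha_j)$ for every member $j$. These equations have the form of the Welch--Berlekamp equations \cite{wb}.

For honest queries, $\ell_j=\ell(\alpha_j)$ with $\ell(x)=\sum_i\zeta_{i,b_i}(x-\alpha_i)$, which has degree at most one. So $(\ell\nu,\nu)$ is clean for every $\nu$. By \eqref{eq:shift}, the user obtains $\pm(X_{\theta,e})_e$ plus the outer noise.

That noise lies in a fixed subspace of dimension at most $dG\rho$. We encode each message linearly as a vector $(X_{m,e})_e$ in a complement of this subspace. Decoding then has zero error, and the scheme delivers
\[
\eta=\frac{d}{2d+1}\Big(1-\frac{2\rho}{\Delta}\Big)
\]
symbols per channel use.

\emph{DB-privacy:} For given queries, let $\Gamma_e$ be the set of members $j$ such that some clean functional of slot $e$ has $\nu(\alpha_j)\ne0$. The next lemma is proved in Appendix~\ref{app:committee}.

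\begin{lemma}\label{lem:committee}
If $p\ge p_0(d,\Delta,M)$, the constants $\zeta_{i,b}$ can be chosen so that, for all queries, any two members of $\Gamma_e$ agree on every share that both receive.
\end{lemma}

Fix an admissible tuple. Call a slot \emph{live} if it has a nonzero clean functional. Such a functional has $\nu\ne0$, since otherwise $\mu$ would have more than $d$ roots. Hence $\Gamma_e$ omits at most $d-1$ members of a live slot.

By Lemma~\ref{lem:committee}, the members of $\Gamma_e$ determine a single list of shares, and thus a single triple $(\br,\bv,\tau)$. One of them has type $\tA$, so $\bv=\br\oplus\mathbf e_u$ for some $u$. Call $\theta_e=u+\tau$ the index of the slot. The value of a clean functional involves only the $a_j$ with $j\in\Gamma_e$. It is therefore the same as under the honest queries with these shares. Apart from the outer noise, it equals $\pm\langle\nu,X_{\theta_e,e}\rangle$.

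Two live slots $e,e'$ whose committees share a cell have the same index. Indeed, at most $2d-2$ members of that cell lie outside $\Gamma_e\cap\Gamma_{e'}$. The intersection thus contains a member of type $\tA$ and a member of type $\tB$. By admissibility, these force the same $(\br,\bv,\tau)$ in both slots.

Given $W$, the entire output is uniform on a coset of the noise space. Its law is determined by the functionals $(\mu_e,\nu_e)_e$ that annihilate this space. Such a functional is clean in every slot. At each vertex, each coefficient of the $\nu_e$ also forms a word of the dual Reed--Solomon code, whose minimum distance is $\rho+1$. So at each vertex, either all $\nu_e$ vanish or more than $\rho$ are nonzero.

Let $E$ be the set of slots on which some annihilating functional is nonzero. Let $\cS_i$ be the set of endpoints of the slots in $E$ with index $i$. A vertex of $\cS_i$ meets more than $\rho$ slots of $E$. All of them have index $i$, because their committees contain its cell. If $\cS_i$ is nonempty, then $e(\cS_i,\cS_i)>2\lambda|\cS_i|$, and \eqref{eq:mix} gives $|\cS_i|>\lambda G/\Delta$.

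If $\cS_i$ and $\cS_j$ are both nonempty, \eqref{eq:mix} now gives adjacent vertices $c\in\cS_i$ and $c'\in\cS_j$. The cell of $c'$ belongs to the committee of every slot at $c$ or at $c'$. Hence $i=j$. All slots in $E$ have the same index, so the law of the output depends on at most one message.

\emph{Rate:} Apply Lemma~\ref{lem:adder} with $h_0=\frac12$ and a prime $p$ between $\frac12\sqrt{PG/(16\Delta)}$ and $\sqrt{PG/(16\Delta)}$. For large $N$ we have $p\ge p_0$, since $P\ge1$. The resulting rate is
\[
\tfrac\eta2\log(NP)-O_{d,\Delta}(1).
\]
As $d$ and $\Delta$ grow, $\eta$ tends to $\frac12$. This proves (b).
\end{IEEEproof}

\section{SPIR With Two Databases}
\begin{IEEEproof}[Proof of Theorem~\ref{th:two}]
\emph{Query:} The user draws $\br$ uniformly among the binary vectors of even weight, and sets $\bv=\br\oplus\mathbf e_\theta$. Database $1$ receives $\br$ and admits only even weights. Database $2$ receives $\bv$ and admits only odd weights. Each query is uniform on its admissible set.

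\emph{Answers:} Take $W_m\in\F_p^2$, distinct $\alpha_m\in\F_p$, and independent uniform common $S_m\in\F_p$. Put
\[
X_m=(0,W_m)+S_m(1,\alpha_m,\alpha_m^2)\in\F_p^3 .
\]
The databases send $-\sum_mr_mX_m$ and $\sum_mv_mX_m$.

\emph{Decoding and DB-privacy:} Any admissible $\br$ and $\bv$ differ in an odd number of positions. If they differ only at $\theta$, the sum is $\pm X_\theta$, which reveals $W_\theta$ and nothing else. Otherwise the sum contains at least three linearly independent masks, and is uniform on $\F_p^3$. Lemma~\ref{lem:adder}, with $\eta=\frac23$ and $p$ of order $\sqrt P$, gives the rate $\frac13\log P-O(1)$.

\emph{Converse:} By user-privacy, there are pairs $(a,b)$, $(a',b)$ and $(a',b')$ that are honest for $1$, $2$ and $3$. Let $\by_1,\by_2,\by_3$ be their outputs, with the same messages and randomness but independent noises. Then
\[
\tilde\by=\by_1-\by_2+\by_3=\bs(a,b')+\bz_1-\bz_2+\bz_3 .
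\]
This vector hides some $W_i$ with $i\in\{1,2,3\}$. If $j,l$ are the other two indices, then
\begin{align*}
I(W_i;\by_i)&\le I(W_i;\by_j,\by_l|\tilde\by,W_{\bar i})\\
&\le\hd(\by_j|W_j)+\hd(\by_l|W_l)\\
&\quad-\hd(\bz_j,\bz_l|\bz_1-\bz_2+\bz_3).
\end{align*}
The last entropy equals $2\hd(\bz)-\frac n2\log3$. Put $C_0=\frac12\log(1+(|h_1|+|h_2|)^2P)$. By \eqref{eq:fano}, $\hd(\by_j|W_j)-\hd(\bz)\le n(C_0-R)+o(n)$, and likewise for $l$. Hence $R\le\frac23C_0+\frac16\log3$.
\end{IEEEproof}

\section{Comparison With the Honest User}
The table lists the leading term of the capacity for unit gains, fixed $M\ge3$, $P\ge1$ and $N\to\infty$. The middle column follows from the schemes in \cite{ec} and the capacity without privacy.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Randomness & Honest user & Dishonest user\\\hline
Common & $\frac12\log(N^2P)$ & $\frac12\log(N^{4/3}P)$\\
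Local & $\frac12\log(N^2P)$ & $\frac14\log(NP)$\\
None & $\frac12\log(N^2P)$ & $0$
\end{tabular}
\end{center}
With an honest user, the randomness available to the databases does not affect the leading term. With a dishonest user and fixed $P$, the three models retain the fractions $\frac23$, $\frac14$ and $0$ of it.

\begin{remark}
The condition $M\ge3$ in Theorems~\ref{th:loc} and~\ref{th:two} is needed. Let $N=M=2$ with unit gains. In the second scheme of \cite{ec}, restrict the admissible queries to $\pm(1,1)$ at one database and $\pm(1,-1)$ at the other. Every admissible pair sums to $\pm2\mathbf e_1$ or $\pm2\mathbf e_2$, and each query is uniform for either demand. With a zero-mean Gaussian channel code, this deterministic scheme is secure and achieves $\frac12\log(1+2P)$.
\end{remark}

\section{Conclusion}
We determined the leading term of the SPIR capacity of the Gaussian MAC against a dishonest user, for many databases with regular gains and a fixed number of messages. Common randomness preserves a power gain of $N^{4/3}$. For $M\ge3$, local randomness yields asymptotically half the non-coherent sum capacity, and deterministic answers yield nothing.

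Some questions remain. The bounds in Theorem~\ref{th:cr} differ by a doubly logarithmic term and a term in $M$. The pre-log with local randomness is not determined for a fixed $N$. The proof of Theorem~\ref{th:loc}(a) uses perfect privacy, and we do not know whether the bound persists under vanishing leakage. Finally, our schemes use unbounded amplitudes and rely on exactly known gains.

\appendices
\section{Proof of Lemma~\ref{lem:adder}}\label{app:adder}
Run the finite-field scheme many times with the same queries, using independent parts of the messages and fresh randomness. For each position of that scheme, every active database encodes its symbols from all runs with the same linear code of rate $\log p-3$.

Put $\gamma=h_0\sqrt{P/(2\beta)}$. To transmit a coded symbol $a_k$, database $k$ draws $X_k\sim D(1,a_k/p)$ locally and sends $\gamma X_k/h_k$. Its average power is at most $2\beta\gamma^2/h_0^2=P$.

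Suppose $s\ge1$ databases are active. The terms of \eqref{eq:psi} have disjoint supports, so $\sum_kX_k$ has characteristic function
\[
\sum_l\hat f(\omega-l)^s\,e^{2\pi\mathrm i l\sum_ka_k/p}.
\]
This depends only on $\sum_ka_k$ modulo $p$. By linearity of the code, the Gaussian output can be simulated from the outputs of the finite-field scheme. The index $\iota(q)$ is the same in all runs, so DB-privacy is inherited. The queries are unchanged, so user-privacy is inherited too.

Finally, $py/\gamma$ is an integer congruent to $\sum_ka_k$, plus noise of variance $p^2/\gamma^2\le1$. The decoding rule of Section~\ref{sec:band} recovers the finite-field outputs.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:exposed}}\label{app:exposed}
Put $c=|c_m|$ and $c'=|c_\iota|$. If $c=0$, then \eqref{eq:exposed} is impossible. Assume $1\le c\le c'\le J$.

We first show that a random test fails with probability at least $c/J$. Condition on its first triple. If that triple's queries disagree with each other, the test fails. Otherwise the triple contributes to a single coefficient $c_\theta$, and the test can pass only if the second triple does the same. One of $m,\iota$ differs from $\theta$, and at least $c$ triples contribute to its coefficient. Each of them makes the test fail.

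In an infinite sequence of tests, the number of the first failing test has mean at most $J/c$. By Markov's inequality, with probability at least $1-\epsilon$ it is at most $J/(\epsilon c)\le L$. Its amplitude $\sigma$ then satisfies $\sigma^2\ge\epsilon c$. Condition on tests with this property, and on $K_m$.

By symmetry, in \eqref{eq:exposed} we may replace $c_m,c_\iota$ by $c,c'$ and assume $\omega>0$ and $l\ge1$. Since $\omega<1/(2\sigma)$,
\[
\frac{lK}{2}\le lK_m-\frac12<c\omega<\frac{c}{2\sigma}.
\]
Thus $l<c/(\sigma K)$. If no such $l$ exists, there is no exposure. Otherwise $\sigma K<c\le\sigma^2/\epsilon$, so $\sigma>\epsilon K$.

Fix $l$, and put $\kappa=c'/c\ge1$ and $X=\kappa lK_m\ge2\kappa$. Eliminating $\omega$ from \eqref{eq:exposed} gives
\[
|l'K_\iota-X|<\tfrac12+\tfrac\kappa2\le\kappa .
\]
Since $K_\iota\in[K,2K]$, this forces $X/(4K)<l'<3X/(2K)$. There are fewer than $3X/(2K)$ such integers. For each of them, the inequality has probability at most $2\kappa/(l'K)\le8\kappa/X$ over $K_\iota$. The total for this $l$ is at most $12\kappa/K$.

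Summing over $l$, the conditional probability of exposure is at most
\[
\frac{c}{\sigma K}\cdot\frac{12\kappa}{K}=\frac{12c'}{\sigma K^2}\le\frac{12J}{\epsilon K^3}=\epsilon .
\]
Adding the probability $\epsilon$ of the excluded tests proves the lemma.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:committee}}\label{app:committee}
Choose the constants independently and uniformly. Fix the committee's queries, a member $i$, and a value $b$. Let $\cT$ be the set of members other than $i$ whose copy of share $i$ equals $b$. Define $\mathcal Z=\cT$ if $|\cT|<2d$. Otherwise, let $\mathcal Z$ be the set of members outside $\cT\cup\{i\}$.

Fix all constants except $\zeta=\zeta_{i,b}$. We claim that each $j\in\mathcal Z$ belongs to $\Gamma_e$ for at most one value of $\zeta$.

Let $(\mu,\nu)$ and $(\mu',\nu')$ be clean for two different values $\zeta$ and $\zeta'$. Consider the polynomials
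\[
F=\mu\nu'-\mu'\nu,\qquad \tilde F=(\zeta-\zeta')(x-\alpha_i)\nu\nu',
\]
both of degree at most $2d-1$. By \eqref{eq:tag}, $F=\tilde F$ at the points of $\cT$, and $F=0$ at the points of all other members.

If $|\cT|\ge2d$, then $F=\tilde F$ identically. If $|\cT|<2d$, then at least $2d$ members lie outside $\cT$, so $F=0$ identically. In either case $\tilde F(\alpha_j)=0$ for all $j\in\mathcal Z$. Since $j\ne i$, we get $\nu(\alpha_j)\nu'(\alpha_j)=0$, which proves the claim.

Thus $\Pr(j\in\Gamma_e)\le1/p$ for each $j\in\mathcal Z$. The number of choices of the committee's shares and of $i,b,j$ is bounded in terms of $d,\Delta,M$ alone. For large $p$, the union bound gives constants for which $\Gamma_e\cap\mathcal Z=\emptyset$ in every case. Then, for every $i$ and $b$, either all members of $\Gamma_e\setminus\{i\}$ hold the value $b$ for share $i$, or none does.\hfill$\blacksquare$

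\end{document}
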